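# The Price of Safety in Online Learning with Few Policy Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bandit learner with $K$ new actions and a default action of known mean $r_0$. With probability $1-\delta$, its cumulative mean reward must always be at least a fraction $\alpha$ of the default's. For rewards in $[0,1]$, Zhu and Kveton (2021) bound the regret by $O\big(\sqrt{KT}\log(KT/\delta)+K\log(KT/\delta)/((1-\alpha)r_0)\big)$, using $O(K\log T)$ policy updates. We give an algorithm with regret
$$O\Big(\sqrt{KT}+\frac{K+\log(1/\delta)}{1-\alpha}\Big).$$
This bound has no multiplicative logarithm and does not depend on $r_0$. Under mild conditions, we prove that it is optimal up to a universal constant. The algorithm always makes $O(K\log T)$ updates, and only $O(K\log\log T)$ for fixed $\alpha$ and $\delta$. We also show that order $\log T$ updates are necessary when $1-\alpha=T^{-1/2}$.

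## 1. Introduction

An online platform that tests new actions usually has a working default, and it tolerates only a limited loss against that default. Wu et al. (2016) formalized this as the conservative bandit problem. Zhu and Kveton (2021) added the requirement that the deployed action change rarely, and designed the Safe Phased-Elimination algorithm (`SafePE`) to meet it. Three challenges remain.

- **Challenge 1. Small Rewards:** The known bounds grow like $1/r_0$. They are weak when rewards are rare events, such as clicks.
- **Challenge 2. Logarithmic Factors:** The known analyses use a confidence interval for every action at every time. The union bound multiplies both regret terms.
- **Challenge 3. Adaptivity:** Without safety, $O(K\log\log T)$ updates give nearly optimal regret. It is unclear whether safety requires more.

### 1.1. Main Contributions

Write $\eta=1-\alpha$ and $L=\log(K/\delta)+\log\log T$.

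| | Order of regret | Order of updates |
|---|---|---|
| Wu et al. (2016), with probability $1-\delta$ | $\sqrt{KTL}+KL/(\eta r_0)$ | up to $T$ |
| Zhu and Kveton (2021) | $\big(\sqrt{KT}+K/(\eta r_0)\big)\log(KT/\delta)$ | $K\log T$ |
| This paper | $\sqrt{KT}+(K+\log(1/\delta))/\eta$ | $K\min\{\log T,\ \log\log(T/\delta)+\log(1/\eta)\}$ |

- **Upper Bound:** Lemma 1 and Theorem 2 establish the last row. The gain can be polynomial. For fixed $K,\delta$ and $\eta=r_0=T^{-1/2}$, the earlier bounds are vacuous and ours is $O(\sqrt T)$. Theorem 7 also removes the multiplicative logarithms for sub-Gaussian rewards.
- **Minimax Rate:** Theorem 8 gives a matching lower bound, including the term $\log(1/\delta)/\eta$.
- **Necessary Updates:** Theorem 9 shows that a tight safety constraint forces additional updates.

### 1.2. Additional Related Works

**Safety in Learning:** Yang et al. (2022) refine the cost of safety to $\tilde O\big(K\Delta_0/(\eta r_0(\eta r_0+\Delta_0))\big)$, where $\Delta_0$ is the gap of the default. Its worst case is still $\tilde O(K/(\eta r_0))$. Garcelon et al. (2020) control the safety budget with a martingale bound. Du et al. (2021) constrain realized rewards, and obtain a gap-dependent cost that is free of $T$ but grows with $1/r_0$. Deb et al. (2025) apply inverse gap weighting to conservative contextual bandits. None of these works limits updates. Hu et al. (2026) study a different, additive constraint against a baseline distribution that covers the actions.

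**Techniques We Build On:**

- Doubly exponential schedules come from Cesa-Bianchi et al. (2013), Perchet et al. (2016) and Gao et al. (2019).
- Sampling inversely to estimated gaps is due to Abe and Long (1999), and was run in epochs by Simchi-Levi and Xu (2022). Gupta et al. (2019) likewise re-estimate gaps without permanent elimination.
- Our tournament adapts median elimination (Even-Dar et al. 2006) and its aggressive version (Agarwal et al. 2017).
- Earning a budget before spending it is the idea of BudgetFirst (Wu et al. 2016).

## 2. Problem Formulation

**Notations:** Let $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. We write $\mathrm{kl}$ for the Bernoulli relative entropy. The letters $C,c$ denote positive universal constants that may change between lines.

**Safe Online Learning Setup:** Action $a\in\{0\}\cup[K]$ yields i.i.d. rewards in $[0,1]$ with mean $\bar r(a)$. The learner knows $r_0=\bar r(0)>0$, $\alpha\in[0,1)$, $\delta\in(0,1)$ and the horizon $T$. It plays $a_t$ in round $t$. A policy is *safe* if, on every instance,
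$$\Pr\Big(\sum_{t'=1}^{t}\bar r(a_{t'})\ge\alpha t r_0\ \text{ for all }t\in[T]\Big)\ge1-\delta. \tag{1}$$
This is the constraint of Wu et al. (2016), whose setting Zhu and Kveton adopt. Remark 2 treats the constraint in expectation.

**Objective:** We minimize $\mathtt{Regret}=T\max_a\bar r(a)-\mathbb E\sum_{t\le T}\bar r(a_t)$. As for `SafePE`, a *policy update* is a round with $a_t\ne a_{t-1}$. We assume $T\ge K$, since otherwise the default alone has regret at most $\sqrt{KT}$. Throughout,
$$\eta=1-\alpha,\qquad D=K+\log(2/\delta),\qquad \Lambda=\log\log(16T)+\frac{\log(T/K)}{\log(2+\eta\sqrt{KT}/D)}.$$

**Square-Root Scale:** Put $s(a)=\sqrt{\bar r(a)}$, $s_0=s(0)$ and $s_*=\max_a s(a)$. Define
$$g(a)=s_*-s(a),\qquad \Delta=g(0),\qquad d(a)=(s_0-s(a))_+.$$
We call $g(a)$ the gap and $d(a)$ the deficit of $a$. Both lie in $[0,1]$, and one play of $a$ has regret at most $2g(a)$.

The *estimate* $\hat s$ from $n$ fresh rewards of $a$ is the square root of their average. For $x\ge0$,
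$$\Pr(\hat s\ge s(a)+x)\le e^{-nx^2},\qquad \Pr(\hat s\le s(a)-x)\le e^{-nx^2}. \tag{2}$$
Indeed, by Hoeffding (1963, Theorem 1), the tail of the average beyond $q$ has probability at most $e^{-n\,\mathrm{kl}(q,\bar r(a))}$. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. The binomial case of (2) is due to Okamoto (1959).

## 3. Safe Online Learning with Optimal Regret

### 3.1. Fund, Screen, Trial

Our algorithm, `SafeFST`, runs in $J$ phases. Each phase earns a budget, spends part of it to select a candidate, and spends the rest testing that candidate against the default.

**Additional Notations for the Algorithm:** Let
$$\rho=4+(\eta\sqrt{KT}/D)^{1/2},\qquad \rho_k=\min\{4^{1+2^k},\rho\}\quad(k\ge0).$$
Let $J$ be the least positive integer with $\rho_0\cdots\rho_{J-1}\ge\sqrt{T/K}$. For $0\le j\le J$, set
$$\epsilon_j=\sqrt{K/T}\prod_{k=0}^{J-j-1}\rho_k,\qquad H_j=K/\epsilon_j^2,\qquad \beta_j=\sqrt{D/H_j}\ \ge\ \epsilon_j.$$
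Phase $j$ learns to accuracy $\epsilon_j$ and certifies to accuracy $\beta_j$. For $j\ge1$, also set $\tau_j=\epsilon_{j-1}/\epsilon_j^2$ and $\lambda_j=J-j+1$. Since $\rho_{k+1}\le\rho_k^2/4$, we have
$$\epsilon_1\le1\le\epsilon_0,\quad 4\le\frac{\epsilon_{j-1}}{\epsilon_j}\le\rho,\quad \tau_1\ge1,\quad \tau_{j+1}\ge4\tau_j,\quad \tau_J\le16\sqrt{T/K},\quad H_J=T. \tag{3}$$

For the tournament, let $\omega_1=1$, $\omega_{i+1}=2\omega_i^2$ and $k_i=\lceil(K+1)/\omega_i^4\rceil$. Let $I$ be the last index with $k_I\ge2$.

Initialize $u_0(a)=\epsilon_0$ and $n_0(a)=0$ for $a\in[K]$. Phase $j=1,\dots,J$ has three steps.

**Step 1. Fund:** If $j\ge2$ and the previous candidate $b_{j-1}$ was certified, play it $\lceil150H_j\rceil$ times. Otherwise play the default $\lceil300H_j\min\{1,\beta_{j-1}/s_0\}/\eta\rceil$ times.

**Step 2. Screen:** For $a\in[K]$, let
$$n_j(a)=\max\{\lceil\tau_j/u_{j-1}(a)\rceil,\ 2n_{j-1}(a)\}. \tag{4}$$
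Start from $S_1=\{0\}\cup[K]$. In stage $i=1,\dots,I$:

1. Play each $a\in S_i\setminus\{0\}$ for $\omega_in_j(a)$ consecutive rounds. Let $\hat s_{j,i}(a)$ be the estimate from this block alone, and put $\hat s_{j,i}(0)=s_0$.
2. Let $S_{i+1}$ consist of the $k_{i+1}$ members of $S_i$ with the largest estimates, breaking ties by index.

The candidate $b_j$ is the only member of $S_{I+1}$. Set $v_j=\max\{s_0,\hat s_{j,I}(b_j)\}$ and
$$u_j(a)=(v_j-\hat s_{j,1}(a))_++n_j(a)^{-1/2}+\epsilon_j,\qquad a\in[K]. \tag{5}$$

**Step 3. Trial:** If $b_j=0$, skip this step and leave $b_j$ uncertified. Otherwise play $b_j$ repeatedly, and inspect its rewards only at the checkpoints
$$m_1=1,\qquad m_{l+1}=\big\lceil2m_l\max\{1,H_j/m_l\}^{1/4}\big\rceil.$$
Let $\hat s_m$ be the estimate from the first $m$ rewards of the trial. At checkpoint $m$, *reject* $b_j$ if
$$\hat s_m<s_0+\beta_j\big(2-3(H_j/m)^{3/4}\big). \tag{6}$$
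If it is not rejected and $m\ge16\lambda_jH_j$, *certify* it. Either decision ends the trial. Let $L_j$ be the length of the trial, with $L_j=0$ if it is skipped.

After phase $J$, the algorithm plays the default. It stops whenever round $T$ is reached. In the analysis we let all phases finish, which can only increase the regret and the number of updates.

### 3.2. Theoretical Analysis

We begin by counting updates.

**Lemma 1.** *`SafeFST` makes $O(K\Lambda)$ policy updates and inspects its data $O(\Lambda\log\log(16T))$ times. Moreover,*
$$\Lambda=O\big(\min\{\log(2T),\ \log\log(16T/\delta)+\log(1/\eta)\}\big).$$

*Proof.* For $k\ge\log_2\log_4(4T)$ we have $\rho_k\ge\min\{T,\rho\}$. Hence $J=O(\log\log(16T)+\log(T/K)/\log\rho)=O(\Lambda)$.

The bound $\Lambda=O(\log(2T))$ is immediate. The other follows from $\sqrt{T/K}=(\eta\sqrt{KT}/D)\cdot D/(K\eta)$ and $D/K\le1+\log(2/\delta)$.

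For $i\le I$ we have $(K+1)/\omega_i^4>1$, so $k_i\le4K/\omega_i^4$. A phase therefore consists of at most $2+\sum_{i\le I}k_i\le7K$ single-action blocks.

Finally, $I=O(\log\log(16K))$. While $m_l<H_j$, we have $H_j/m_{l+1}\le\frac12(H_j/m_l)^{3/4}$, and afterwards the checkpoints double. So a trial has $O(\log\log(16T)+\log J)=O(\log\log(16T))$ checkpoints. ∎

**Theorem 2.** *For all $T\ge K\ge1$, $\alpha\in[0,1)$, $r_0\in(0,1]$ and $\delta\in(0,1)$, `SafeFST` satisfies (1), and*
$$\mathtt{Regret}\le C\Big(\sqrt{KT}+\frac{K+\log(1/\delta)}{1-\alpha}\Big).$$

**Remark 1 (The Factor $1/r_0$).** Zhu and Kveton call their bound nearly optimal by comparison with the $\Omega(K/(\eta r_0))$ lower bound of Wu et al. That lower bound concerns sub-Gaussian noise, whose variance need not shrink with the mean. It does not carry over to rewards in $[0,1]$ with small $r_0$.

**Remark 2 (Safety in Expectation).** Following Wu et al., run the algorithm with $1-\eta/2$ and $\eta/2$ in place of $\alpha$ and $\delta$. Then $\mathbb E\sum_{t'\le t}\bar r(a_{t'})\ge(1-\eta/2)^2tr_0\ge\alpha tr_0$ for all $t$. The regret is $O(\sqrt{KT}+(K+\log(1/\eta))/\eta)$.

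### 3.3. Proof of Theorem 2

We record three counting facts, then prove safety, then bound the regret.

**Counting Facts:** Step 2 plays $a\in[K]$ exactly $M_j(a)n_j(a)$ times, where $M_j(a)=\sum_{i\le I}\omega_i\mathbf 1\{a\in S_i\}$. We have $k_i\le4K/\omega_i^4$ and $\sum_i1/\omega_i\le2$. The triangle and Cauchy–Schwarz inequalities therefore give
$$\Big(\sum_{a\in[K]}M_j(a)^2\Big)^{1/2}\le\sum_{i\le I}\omega_i\sqrt{k_i}\le4\sqrt K,\qquad \sum_{a\in[K]}M_j(a)\le4K. \tag{7}$$

Next,
$$n_j(a)\le\tau_j\sum_{h=1}^j2^{h-j}\Big(1+\frac1{u_{h-1}(a)}\Big),\qquad n_j(a)\le\frac2{\epsilon_j^2}. \tag{8}$$
The first bound follows by unrolling (4) and using $1\le\tau_h\le4^{h-j}\tau_j$. The second follows by induction from $u_{j-1}(a)\ge\epsilon_{j-1}$.

Finally, the successor $m^+$ of a checkpoint $m=\kappa H_j$ satisfies
$$2m\le m^+\le3\max\{\kappa,\kappa^{3/4}\}H_j. \tag{9}$$
In particular, $L_j\le48\lambda_jH_j$.

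**Safety Constraint:** The next two lemmas bound what Steps 2 and 3 spend. They are proved in Appendices A and B.

**Lemma 3.** *With probability at least $1-\delta/2$, for all $j$,*
$$\sum_{a\in[K]}M_j(a)n_j(a)d(a)\le47H_j\min\{\beta_{j-1},s_0\}.$$

**Lemma 4.** *With probability at least $1-\delta/2$, for all $j$, we have $L_jd(b_j)\le96H_j\min\{\beta_j,s_0\}$, and $s(b_j)\ge s_0+\beta_j$ whenever $b_j$ is certified.*

Assume both events hold. By convexity of the square,
$$\bar r(a)-\alpha r_0\ge2s_0\big(s(a)-s_0+\eta s_0/2\big).$$
It suffices to show that the partial sums of $s(a_t)-s_0+\eta s_0/2$ are nonnegative.

In Step 1 of phase $j$, each term is at least $\beta_{j-1}$ if a certified action is played, and equals $\eta s_0/2$ otherwise. In both cases the terms are positive and total at least $150H_j\min\{\beta_{j-1},s_0\}$. The negative terms of Steps 2 and 3 total at most $143H_j\min\{\beta_{j-1},s_0\}$ in absolute value. Terms after phase $J$ are positive. This proves (1).

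**Regret Upper Bound:** Write $\|X\|=(\mathbb E|X|^{32})^{1/32}$. The next two lemmas are proved in Appendices C and D.

**Lemma 5.** *We have $\|g(b_j)\|\le C\epsilon_j$ for $j\ge1$, and $\|g(a)/u_j(a)\|\le C$ for $j\ge0$ and $a\in[K]$.*

**Lemma 6.** *For $j\ge1$, we have $\Delta^3\Pr(b_j\text{ is not certified})\le C\beta_j^3$ and $\Delta\Pr(L_j<H_j)\le C\epsilon_j$.*

We split the rounds into five groups and bound the expected regret of each.

- **Screening.** By (8) and Lemma 5, $\|n_j(a)g(a)\|\le C\tau_j$. By (7) and Cauchy–Schwarz, Step 2 of phase $j$ costs at most $8\sqrt K\,\mathbb E\big(\sum_an_j(a)^2g(a)^2\big)^{1/2}\le CK\tau_j$.

- **Trials.** Step 3 costs at most $96\lambda_jH_j\,\mathbb Eg(b_j)\le C\lambda_jK\tau_j$.

- **Funding by a certified action.** This costs at most $2\lceil150H_j\rceil\,\mathbb Eg(b_{j-1})\le CH_j\epsilon_{j-1}=CK\tau_j$.

- **Funding by the default.** One play costs $\Delta(2s_0+\Delta)\le1$. Put $y_j=\Delta/\beta_{j-1}$. Since $H_j\beta_{j-1}^2\le\rho^2D$, the step costs at most
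$$1+\frac{300H_j}{\eta}\Delta(2\beta_{j-1}+\Delta)\le1+\frac{300\rho^2D}{\eta}(2y_j+y_j^2).$$
It occurs with probability at most $C\min\{1,y_j^{-3}\}$. This follows from Lemma 6 for $j\ge2$, and from $y_1\le1$ for $j=1$. If $\Delta=0$ the cost is zero. Otherwise $y_{j+1}\ge4y_j$, so the total over all phases is at most
$$J+\frac{C\rho^2D}{\eta}\sum_j\min\{y_j,1/y_j\}\le J+\frac{C\rho^2D}{\eta}.$$

- **Rounds after phase $J$.** These fall within the horizon only if $L_J<T=H_J$. By Lemma 6, they cost at most $2T\Delta\Pr(L_J<H_J)\le C\sqrt{KT}$.

By (3), $J\le K\sum_j\lambda_j\tau_j\le C\sqrt{KT}$. By the choice of $\rho$, we have $\rho^2D/\eta\le32D/\eta+2\sqrt{KT}$. Adding the five groups proves the theorem. ∎

### 3.4. Discussions and Comparisons with Safe Phased-Elimination

Three differences from `SafePE` account for the improvement.

1. No action is removed permanently. A later phase repairs a bad estimate, so moment bounds can replace union bounds.
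2. Safety is proved for the total deficit. An action's deficit matters to this proof only in phases whose accuracy is comparable to that deficit. This gives $K+\log(1/\delta)$ with no dependence on $J$.
3. On the square-root scale no deficit exceeds $s_0$, and estimation is no harder when $r_0$ is small. This removes $1/r_0$.

Only the third point uses bounded rewards, so the first two also apply in the model of Wu et al.

**Theorem 7.** *Suppose that the means lie in $[0,1]$ and the noise is 1-sub-Gaussian. There is a safe policy with $O(K\log(2T))$ updates and*
$$\mathtt{Regret}\le C\Big(\sqrt{KT}+\frac{K+\log(1/\delta)}{\eta r_0}\Big).$$

*Proof.* Redefine $s(a)=\bar r(a)/\sqrt2$, and let estimates be sample averages divided by $\sqrt2$. Then (2) holds. Replace $\eta$ by $\eta r_0$ in the definition of $\rho$, and replace $\min\{1,\beta_{j-1}/s_0\}$ by $\beta_{j-1}/s_0$ in Step 1. There are still $O(\log(2T))$ phases of at most $7K$ blocks.

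Lemmas 5 and 6 use only (2) and $s(a)\in[0,1]$. The same is true of Lemmas 3 and 4 once $s_0$ is deleted from the minima. Since $\bar r(a)-\alpha r_0=\sqrt2(s(a)-s_0+\eta s_0)$, safety follows as before. Funding by the default now costs at most $1+C\rho^2Dy_j/(\eta r_0)$ in phase $j$. The other groups are unchanged, and the same summation completes the proof. ∎

## 4. Lower Bounds

Let $T\ge K\ge2$ and $\delta\le1/16$. Both results allow the policy to observe every reward immediately. They are proved in Appendix E.

**Theorem 8.** *Let $\alpha\ge1/2$ and $r_0\le1/2$. Every safe policy has, on some Bernoulli instance,*
$$\mathtt{Regret}\ge c\Big(\sqrt{KT}+\min\Big\{T,\frac K\eta\Big\}+\min\Big\{r_0T,\frac{\log(1/\delta)}\eta\Big\}\Big).$$

**Remark 3 (Tightness of the Regret Bound).** In the range of Theorem 8, suppose that $r_0\ge1/4$ or $\log(1/\delta)\le\max\{K,\eta r_0T\}$. Theorems 2 and 8 then show that the minimax regret is
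$$\Theta\Big(\min\Big\{T,\ \sqrt{KT}+\frac{K+\log(1/\delta)}{1-\alpha}\Big\}\Big),$$
with universal constants.

**Theorem 9.** *Let $r_0=1/2$. Suppose that a safe policy has regret at most $R$ on every Bernoulli instance, and put $Q=1+\lceil2^{13}\eta R\rceil$. When all rewards are Bernoulli$(1/2)$, its expected number of updates is at least*
$$\frac K4\Big\lfloor\frac{\log(\eta T/2)}{\log Q}\Big\rfloor.$$

**Remark 4 (Tightness of the Update Bound).** Fix $K$ and $\delta$, and let $\eta\ge T^{-1/2}$. By Theorem 9, regret $O(\sqrt T)$ requires $\Omega(\log T/\log(2+\eta\sqrt T))-O(1)$ updates. This matches the second term of $\Lambda$, and is of order $\log T$ at $\eta=T^{-1/2}$. As for the first term, Simchi-Levi and Xu (2023) show that $\Omega(K\log\log T)$ switches are needed for near-optimal regret in unconstrained sub-Gaussian bandits.

## 5. Conclusions

For bounded rewards, safety adds $O((K+\log(1/\delta))/(1-\alpha))$ to the minimax regret, and this is attainable with few updates. The bound is tight in the range of Remark 3. Like `SafePE`, our algorithm needs $T$ and $r_0$ and bounds regret in expectation. Its constants are large and have not been optimized. We leave open the same guarantee for unknown $r_0$, and the exact number of updates needed when $K$ grows.

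## References

- Abe, Long (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Agarwal, Agarwal, Assadi, Khanna (2017). Learning with limited rounds of adaptivity. *COLT*.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Cesa-Bianchi, Dekel, Shamir (2013). Online learning with switching costs and other adaptive adversaries. *NeurIPS*.
- Deb, Ghavamzadeh, Banerjee (2025). Conservative contextual bandits: Beyond linear representations. *ICLR*.
- Du, Wang, Huang (2021). A one-size-fits-all solution to conservative bandit problems. *AAAI*.
- Even-Dar, Mannor, Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Gao, Han, Ren, Zhou (2019). Batched multi-armed bandits problem. *NeurIPS*.
- Garcelon, Ghavamzadeh, Lazaric, Pirotta (2020). Improved algorithms for conservative exploration in bandits. *AAAI*.
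- Gupta, Koren, Talwar (2019). Better algorithms for stochastic bandits with adversarial corruptions. *COLT*.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Hu, Cai, Vlatakis-Gkaragkounis (2026). Three worlds for the price of a logarithm. arXiv:2610.36245.
- Okamoto (1959). Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.*
- Perchet, Rigollet, Chassang, Snowberg (2016). Batched bandit problems. *Ann. Statist.*
- Simchi-Levi, Xu (2022). Bypassing the monster. *Math. Oper. Res.*
- Simchi-Levi, Xu (2023). Phase transitions in bandits with switching constraints. *Management Sci.*
- Wu, Shariff, Lattimore, Szepesvári (2016). Conservative bandits. *ICML*.
- Yang, Wu, Zhong, Garcelon, Pirotta, Lazaric, Wang, Du (2022). A reduction-based framework for conservative bandits and reinforcement learning. *ICLR*.
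- Zhu, Kveton (2021). Safe data collection for offline and online policy learning. arXiv:2111.04835.

# Supplementary and Proofs

## A. Proof of Lemma 3

Define
$$\phi_j(a)=n_j(a)d(a)^2,\qquad F_j(a)=\{\hat s_{j,1}(a)\ge s(a)+d(a)/2\},\qquad \xi(a)=\sum_j\phi_j(a)\mathbf 1_{F_j(a)}.$$
Condition on the history before the block that produces $\hat s_{j,1}(a)$. Then $\phi=\phi_j(a)$ is fixed, and $F=F_j(a)$ has probability at most $e^{-\phi/4}$ by (2). Hence
$$\mathbb E\big[e^{\phi\mathbf 1_F/8}\mid\text{history}\big]\le1+(e^{\phi/8}-1)e^{-\phi/4}\le e^{\psi(\phi)},\qquad \psi(\phi)=e^{-\phi/8}-e^{-\phi/4}.$$
Conditioning on the blocks in time order gives
$$\mathbb E\exp\Big(\sum_a\xi(a)/8-\sum_{j,a}\psi(\phi_j(a))\Big)\le1.$$
By (4), $\phi_{j+1}(a)\ge2\phi_j(a)$, so $e^{-\phi_{j+1}(a)/8}\le e^{-\phi_j(a)/4}$. Thus $\sum_j\psi(\phi_j(a))\le1$ by telescoping. Markov's inequality now gives $\sum_a\xi(a)\le8D$ with probability at least $1-e^{K-D}=1-\delta/2$. Assume this event.

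Let $d(a)>0$ and $h\ge1$. If $F_h(a)$ fails, then $v_h-\hat s_{h,1}(a)\ge d(a)/2$, because $v_h\ge s_0$. If it holds, then $d(a)\le\sqrt{\xi(a)/n_h(a)}$. In both cases (5) gives
$$d(a)\le\big(2+\sqrt{\xi(a)}\big)u_h(a).$$
This also holds for $h=0$, since $u_0(a)\ge1$. By (8), $n_j(a)d(a)\le2\tau_j(3+\sqrt{\xi(a)})$. Then (7) yields
$$\sum_aM_j(a)n_j(a)d(a)\le2\tau_j\big(12K+4\sqrt{8KD}\big)\le47\tau_j\sqrt{KD}=47H_j\beta_{j-1}.$$
The same sum is at most $8H_js_0$, by (7), the second bound in (8), and $d(a)\le s_0$. ∎

## B. Proof of Lemma 4

Condition on the history before trial $j$, with $b_j=a\ne0$, and drop the index $j$. We bound the probabilities of three failures.

**Failure 1: $Ld(a)>96H\beta$.** We may assume $d(a)>0$. Put $z=d(a)/\beta$. Let $m=\kappa H$ be the largest term of the infinite checkpoint sequence with $md(a)\le96H\beta$. It exists because $H\beta=\sqrt{DH}\ge1$. By (9), $\max\{\kappa,\kappa^{3/4}\}>32/z$.

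This failure requires that (6) be false at $m$. That means $\hat s_m-s(a)\ge\beta x$, where $x=z+2-3\kappa^{-3/4}$. There are three cases.

- If $\kappa\le1$, then $z>32$ and $\kappa^{-3/4}<z/32$. So $x\ge z/2$ and $\kappa x^2\ge(32/z)^{4/3}z^2/4\ge8z^{2/3}$.
- If $\kappa>1$ and $z\ge2$, then $x\ge z/2$ and $\kappa x^2\ge8z$.
- If $\kappa>1$ and $z<2$, then $\kappa>16$. So $x\ge1$ and $\kappa x^2\ge32/z$.

In every case, (2) bounds the probability by
$$e^{-D\kappa x^2}\le\exp\big(-8D\max\{z,1/z\}^{1/2}\big).$$
For fixed $a$, the value of $z$ at least quadruples with each phase. The sum over all $j$ and $a$ is therefore at most $2K\sum_{k\ge0}e^{-8D2^k}\le3e^{-7D}$.

**Failure 2: $s_0<\beta$, $d(a)>0$ and $L>48H$.** By (9), the first checkpoint $m\ge16H$ is at most $48H$. Surviving it requires $\hat s_m\ge s_0+\beta$. By (2), this has probability at most $e^{-16D}$. By Markov's inequality for the sample average, it also has probability at most $s_0^2/\beta^2$. The geometric mean of these bounds is $e^{-8D}s_0/\beta$. Its sum over the phases with $\beta_j>s_0$ is at most $2e^{-8D}$.

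**Failure 3: $a$ is certified although $s(a)<s_0+\beta$.** Certification can occur only at the first checkpoint $m\ge16\lambda H$, and it requires $\hat s_m\ge s_0+3\beta/2$. By (2), the probability is at most $e^{-m\beta^2/4}\le e^{-4\lambda D}$. The sum over phases is at most $2e^{-4D}$.

The total is at most $7e^{-4D}\le\delta/2$. If no failure occurs, both claims hold, because $d(a)\le s_0$. ∎

## C. Proof of Lemma 5

For $a\in[K]$, define
$$W_j(a)=(u_j(a)-2g(a))_+/\epsilon_j,\qquad w_j=\max_a\|W_j(a)\|.$$
Then $w_0\le1$. Fix $j\ge1$ and a number $\theta\in(0,1/2]$. Until we choose $\theta$, no constant depends on it.

**Estimation Errors:** By (3) and (4),
$$\frac1{n_j(a)}\le\frac{\epsilon_j^2\,u_{j-1}(a)}{\epsilon_{j-1}}\le\epsilon_j\big(g(a)+\epsilon_jW_{j-1}(a)\big). \tag{10}$$
For $a\in S_i$, let $e_i(a)=|\hat s_{j,i}(a)-s(a)|$. Let $Z_i(a)=\sqrt{\omega_in_j(a)}\,e_i(a)$ for $a\in S_i\setminus\{0\}$, and $Z_i(a)=0$ otherwise. Applying (2) conditionally on the past gives $\Pr(Z_i(a)>x)\le2e^{-x^2}$. Hence $\|(1+Z_i(a))^2\|\le C$.

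Put $\theta_i=\theta/\sqrt{\omega_i}$, $V_i(0)=0$, and
$$V_i(a)=\omega_i^{-1/2}\big(\theta W_{j-1}(a)+Z_i(a)^2/\theta\big),\qquad a\in[K].$$
From (10) and $xy\le\theta_ix^2+y^2/\theta_i$, we get
$$e_i(a)\le\theta_ig(a)+\epsilon_jV_i(a),\qquad a\in S_i. \tag{11}$$
Also $\|V_i(a)\|\le C\Gamma\omega_i^{-1/2}$, where $\Gamma=\theta w_{j-1}+1/\theta$.

Write $\langle f\rangle_S$ for the average of $f$ over $S$. For any random set $S$ with $|S|\ge k_{i+1}$, Jensen's inequality gives $\langle V_i\rangle_S^{32}\le k_{i+1}^{-1}\sum_{a=0}^KV_i(a)^{32}$. Since $(K+1)/k_{i+1}\le16\omega_i^8$,
$$\|\langle V_i\rangle_S\|\le C\Gamma\omega_i^{-1/4}. \tag{12}$$

**The Tournament:** Fix an optimal action $a_*$. Let $B_i=\{a_*\}$ if $a_*\in S_i$, and $B_i=S_i$ otherwise. Put $\Phi_i=\langle g\rangle_{B_i}$. Then $\Phi_1=0$ and $\Phi_{I+1}=g(b_j)$.

Suppose that $a_*\notin S_{i+1}$. Since $S_{i+1}$ holds the largest estimates, $\langle\hat s_{j,i}\rangle_{S_{i+1}}\ge\langle\hat s_{j,i}\rangle_{B_i}$. Hence $\Phi_{i+1}\le\Phi_i+\langle e_i\rangle_{S_{i+1}}+\langle e_i\rangle_{B_i}$, and (11) gives
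$$(1-\theta_i)\Phi_{i+1}\le(1+\theta_i)\Phi_i+\epsilon_j\big(\langle V_i\rangle_{S_{i+1}}+\langle V_i\rangle_{S_i}+V_i(a_*)\big).$$
If $a_*\in S_{i+1}$, this holds trivially.

The product $\prod_i(1+\theta_i)/(1-\theta_i)$ is bounded uniformly in $\theta\le1/2$, and $\sum_i\omega_i^{-1/4}<\infty$. Iterating and using (12) gives $\|g(b_j)\|\le C\Gamma\epsilon_j$.

Since $s_0\le s_*$,
$$|v_j-s_*|\le g(b_j)+e_I(b_j)\le2g(b_j)+\epsilon_j\langle V_I\rangle_{S_{I+1}}.$$
So $G_j=|v_j-s_*|/\epsilon_j$ satisfies $\|G_j\|\le C\Gamma$.

**Closing the Recursion:** By (5) and (10),
$$\begin{aligned}u_j(a)&\le g(a)+\epsilon_j(G_j+1)+(1+Z_1(a))n_j(a)^{-1/2}\\&\le(1+\theta)g(a)+\epsilon_j\big(G_j+1+\theta W_{j-1}(a)+(1+Z_1(a))^2/\theta\big).\end{aligned}$$
Thus $w_j\le C_1(\theta w_{j-1}+1/\theta)$ for a universal $C_1\ge1$. Choose $\theta=1/(2C_1)$. Induction gives $w_j\le4C_1^2$ for all $j$. Hence $\Gamma\le C$, which proves the first claim.

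For the second claim,
$$g(a)\le(v_j-\hat s_{j,1}(a))_++\epsilon_jG_j+Z_1(a)n_j(a)^{-1/2}\le\big(1+G_j+Z_1(a)\big)u_j(a).$$
The case $j=0$ follows from $u_0(a)\ge1$. ∎

## D. Proof of Lemma 6

If $b_j=0$, put $Y=0$. Otherwise extend the trial rewards to an infinite i.i.d. sequence, write $\kappa_l=m_l/H_j$, and put
$$Y_l=\big(s(b_j)-\hat s_{m_l}-\epsilon_j\kappa_l^{-3/4}\big)_+,\qquad Y=\sup_lY_l.$$
Since $m_l\epsilon_j^2=K\kappa_l\ge\kappa_l$, inequality (2) gives, for $x\ge0$,
$$\Pr(Y_l>x\epsilon_j\mid b_j)\le\exp\big(-\kappa_lx^2-\kappa_l^{-1/2}\big).$$
Integrating, and using $\kappa_{l+1}\ge2\kappa_l$,
$$\mathbb EY^3\le C\epsilon_j^3\sum_l\kappa_l^{-3/2}\exp\big(-\kappa_l^{-1/2}\big)\le C\epsilon_j^3.$$
By Lemma 5, $X=g(b_j)+Y$ satisfies $\mathbb EX^3\le C\epsilon_j^3$.

If $b_j=0$, then $\Delta=X$. If $b_j$ is rejected at $m_l$, then (6) and $\epsilon_j\le\beta_j$ give
$$\Delta=g(b_j)+s(b_j)-s_0\le X+2\beta_j\big(1-\kappa_l^{-3/4}\big).$$
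So $\Delta\le X+2\beta_j$ whenever $b_j$ is not certified, and $\Delta\le X$ whenever $L_j<H_j$. Taking third and first moments, respectively, proves the two claims. ∎

## E. Proofs of Theorems 8 and 9

We use two standard facts.

**Unconstrained Lower Bound:** For $T\ge K\ge2$, every $K$-armed bandit policy has regret at least $\sqrt{KT}/20$ on some Bernoulli instance whose means are all at least $1/2$ (Auer et al. 2002, Theorem 5.1 and its proof). A known default with $r_0\le1/2$ does not help. Each play of it can be replaced by a play of action 1 whose reward is ignored.

**Change of Measure:** Suppose that two instances $P,P'$ differ only on a set of actions, all Bernoulli$(p)$ under $P$ and Bernoulli$(q)$ under $P'$. Let $N(t)$ count the plays of this set in the first $t$ rounds. The event $A=\{N(t)>n\}$ depends on the rewards from this set only through the first $\lfloor n\rfloor$ of them. By data processing,
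$$\mathrm{kl}\big(P(A),P'(A)\big)\le n\,\mathrm{kl}(p,q). \tag{13}$$

### E.1. Proof of Theorem 8

Let $R$ be the worst-case regret, so $R\ge\sqrt{KT}/20$. Let $N(t)$ count the plays of $[K]$.

**The Term in $K$:** Let $t=\min\{T,\lfloor K/(4\eta)\rfloor\}$, and give every new action reward 0. Safety forces $N(t)\le\eta t\le K/4$ with probability at least $15/16$. So some $a\in[K]$ is unplayed through round $t$ with probability at least $1/2$. Changing the reward of $a$ to 1 leaves this probability unchanged. Hence $R\ge(1-r_0)t/2\ge t/4$.

**The Term in $\delta$:** Let $\ell=\log(1/\delta)$ and $t=\min\{T,\lfloor\ell/(25\eta r_0)\rfloor\}$. Give every new action mean $2r_0$ under $P$ and mean $r_0/4$ under $P'$. Let $A=\{N(t)>4\eta t/3\}$. Safety gives $P'(A)\le\delta$.

Since $\mathrm{kl}(2r_0,r_0/4)\le2r_0\log8$, the right side of (13) is at most $6\eta r_0t<\ell/4$. If $P(A)\ge1/2$, the left side would be at least $\ell/2-\log2\ge\ell/4$. So $P(A)<1/2$. Outside $A$ the default is played at least $t/3$ times, because $\eta\le1/2$. Hence $R\ge r_0t/6$.

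Now add the three lower bounds on $R$. The floors lose at most a constant, which $R\ge\sqrt{KT}/20$ absorbs. ∎

### E.2. Proof of Theorem 9

Let $P$ be the instance with all means $1/2$, and put $t_k=\lceil1/\eta\rceil Q^k$. Fix $a\in[K]$ and $k\ge0$ with $t_{k+1}\le T$. Let $N(t)$ count the plays of $a$, and set
$$x=\frac1{256\eta t_k}\le\frac14,\qquad n=\frac1{512x^2}=\frac{\eta t_k}{2x}.$$
Let $P_\pm$ change the mean of $a$ to $1/2\pm x$. We have $\mathrm{kl}(1/2,1/2\pm x)\le4x^2$. By (13) and Pinsker's inequality, for any $t\le T$, the probabilities of $\{N(t)>n\}$ under $P$ and $P_\pm$ differ by at most $\sqrt{2nx^2}=1/16$.

Under $P_-$, the event $N(t_k)>n$ violates the constraint in (1). Hence $P(N(t_k)>n)\le\delta+1/16\le1/8$.

By the choice of $Q$, we have $t_{k+1}\ge32R/x$. Together with $R^2\ge KT/400$, this gives
$$n\le\frac{t_{k+1}^2}{2^{19}R^2}\le\frac{t_{k+1}}2.$$
Under $P_+$, the event $N(t_{k+1})\le n$ therefore incurs regret at least $xt_{k+1}/2\ge16R$, so it has probability at most $1/16$. Hence $P(N(t_{k+1})\le n)\le1/8$.

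Under $P$, each $a\in[K]$ is thus played in the window $(t_k,t_{k+1}]$ with probability at least $3/4$. The window contains at least $3K/4-1\ge K/4$ updates in expectation. Since $t_0\le2/\eta$, at least $\lfloor\log(\eta T/2)/\log Q\rfloor$ of these disjoint windows fit within the horizon. ∎
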